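# The Efficiency–Reward Trade-Off in Preemptive M/G/1 Queues with Dynamic Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that steers demand through prices usually also chooses the order in which jobs are served. We study a single-server queue with both controls. Preemption is free, job sizes follow a general distribution, and the operator may have any amount of information about them. Let $q^\star(\varepsilon)$ be the smallest mean queue length among policies whose reward is within $\varepsilon$ of the fluid bound. Qu and Varma found its order for unobserved exponential sizes, where scheduling plays no role.

We first prove a square-root principle. If demand can exceed capacity and the reward is concave-like, with quadratic curvature at capacity, then $q^\star(\varepsilon)$ is within constant factors of the optimal mean queue length at the constant load $1-\sqrt\varepsilon$. The constants depend only on the reward. They are uniform over all size distributions with finite mean and all information structures.

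If instead the fluid optimum mixes two arrival rates, and sizes have a finite moment of some order above one, we determine the order of $q^\star(\varepsilon)$ through an explicit recursion. In this regime, revealing exponential sizes reduces $\Theta(\log(1/\varepsilon))$ to $\Theta(\log\log(1/\varepsilon))$, and revealed Pareto sizes give $\log^*(1/\varepsilon)+O(1)$.

## 1 Introduction

Queueing theory offers two ways of reducing congestion near capacity. The first is scheduling: favoring jobs that are close to completion can change the order of growth of the mean queue length. The second is dynamic arrival control, in which prices or admission rules react to the state of the system. The heavy-traffic theory of the first has been developed for a fixed arrival rate, and that of the second mostly for jobs that the operator cannot tell apart.

Qu and Varma [1] recently formulated the second theory as a trade-off. The operator earns $F(\lambda)$ per unit time at arrival rate $\lambda$, and minimizes the mean queue length subject to losing at most $\varepsilon$ against a fluid benchmark. For exponential service, the optimum $q^\star(\varepsilon)$ has order $1/\varepsilon$, $1/\sqrt\varepsilon$ or $\log(1/\varepsilon)$, depending on the market size and the shape of $F$. Their proofs use the birth–death structure, and they examine Pareto service times by simulation.

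Once jobs differ, the two controls interact. A high reward requires a stock of *work*, which keeps the server from idling. Congestion counts *jobs*. A scheduler should therefore store its stock in a few long jobs. But long jobs are rare, prices attract them only together with the short ones, and a job that looks long may finish without warning. We determine how much can be gained in spite of these obstacles.

### 1.1 Overview of Main Results and Contributions

Throughout, preemption is free and the operator controls the rate of arrivals but not their size distribution. Let $Q(\delta)$ be the optimal mean queue length when the load is held at $1-\delta$ and only scheduling is used. The three regimes below are defined in Section 4.

- In a small market, $q^\star(\varepsilon)\asymp Q(\varepsilon)$ (Proposition 1).
- In a large market with a concave-like reward, $q^\star(\varepsilon)\asymp Q(\sqrt\varepsilon)$ (Theorem 1).
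- In a large market with a reward that is not concave-like, $q^\star(\varepsilon)$ has the order of the number of iterations that an explicit map needs to reach $\log(1/\varepsilon)$ (Theorem 2).

The first two results need only a finite mean size, and their constants depend only on $F$. The third assumes a finite moment of order above one, and its constants may depend on the jobs. All lower bounds hold for arbitrary history-dependent policies. Table 1 lists some consequences.

| Job sizes | Small market | $F$ concave-like | $F$ not concave-like |
|---|---|---|---|
| Exponential, hidden [1] | $\frac1\varepsilon$ | $\frac1{\sqrt\varepsilon}$ | $\log\frac1\varepsilon$ |
| Exponential, revealed | $\frac{1}{\varepsilon\log(1/\varepsilon)}$ | $\frac{1}{\sqrt\varepsilon\log(1/\varepsilon)}$ | $\log\log\frac1\varepsilon$ |
| Pareto $\alpha>2$, hidden | $\varepsilon^{-\frac{\alpha-2}{\alpha-1}}$ | $\varepsilon^{-\frac{\alpha-2}{2(\alpha-1)}}$ | $\log\log\frac1\varepsilon$ |
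| Pareto $\alpha>2$, revealed | $\varepsilon^{-\frac{\alpha-2}{\alpha-1}}$ | $\varepsilon^{-\frac{\alpha-2}{2(\alpha-1)}}$ | $\log^*\frac1\varepsilon$ |
| Pareto $1<\alpha<2$, revealed | $\log\frac1\varepsilon$ | $\log\frac1\varepsilon$ | $\log^*\frac1\varepsilon$ |

*Table 1: Order of $q^\star(\varepsilon)$ as $\varepsilon\to0$.*

Our main methodological contribution is a pair of policies that can be analyzed although the state is infinite-dimensional. The first stacks the unfinished remainders of truncated busy periods. The second keeps a ladder of single reserve jobs, each rarer and longer than the one below it. Both lower bounds come from one transform inequality, applied to truncated workloads at many scales.

## 2 Literature Review

**Dynamic Arrival/Service Rate Control.** The closest work is [1], from which we take the regret formulation and the three regimes. Square-root and logarithmic trade-offs also arise in power control [2, 3], in pricing for large queues [4], and in pricing of reusable resources [5]. These papers do not use differences between job sizes to choose which job to serve. Speed scaling has been combined with size-based scheduling [6], but a constant competitive ratio for total cost does not resolve a vanishing gap to the fluid bound. Elmachtoub, Kanoria and Tan [7] study a different joint design, of service depth and priorities.

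**Scheduling in Heavy Traffic.** At a fixed arrival rate, SRPT is optimal for revealed sizes [8], and the Gittins policy is optimal for Markovian information structures [9]. Heavy-traffic growth rates for particular classes of distributions appear in [10, 11, 12, 13]. The values of $Q$ behind the first column of Table 1 are known from that work. A logarithmic lower bound for all distributions is in [14], and Liu et al. [15] obtain order-optimal scheduling from sparse size predictions. Theorem 1 turns any result on the order of $Q$ into a result on dynamic arrivals.

**Methods.** Our cutoffs solve the stopping problem behind the Gittins index. Inequality (6) is a one-sided form of the identity of Scully, Grosof and Harchol-Balter [16] that expresses the number of jobs through truncated workloads. The level rule of Lemma 2 is a multilevel discipline [17], related to the monotone policies of [18]. Exponential test functions are standard in the transform method [19], and reserves against idleness are familiar as safety stocks [20].

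## 3 Notation

We write $x^+=\max(x,0)$, and $\wedge,\vee$ for minimum and maximum. We write $f\asymp g$ if $f/g$ lies between two positive constants. The constants $c,C$ may change from line to line. The number of times $\log$ must be applied to $x$ to reach a value at most $1$ is $\log^*x$. The Pareto law with index $\alpha>1$ has tail $(x_\alpha/x)^\alpha$ for $x\ge x_\alpha=(\alpha-1)/\alpha$. For a random variable $\tau\ge0$ and $u>0$, let
$$h_\tau(u)=u^{-1}\mathbb E[1-e^{-u\tau}]\le\mathbb E\tau .$$

## 4 Model Description

**Jobs.** A *job model* is a complete right-continuous filtration $(\mathcal F_a)_{a\ge0}$ together with a stopping time $S>0$ with $\mathbb ES=1$. Here $S$ is the size of the job, and $\mathcal F_a$ is what the operator knows about the job after serving it for $a$ time units. To allow randomization, $\mathcal F_0$ contains a uniform coin $U$ that is independent of the rest of the job. Jobs are independent copies of the job model.

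Sizes are *hidden* if the operator sees only the coin and whether the job has finished. They are *revealed* if $S$ is $\mathcal F_0$-measurable. Job classes, noisy predictions and observable stages lie in between. A *cutoff* is a stopping time $\tau\le S$.

**Policies.** The system starts empty. A policy chooses an arrival rate $\lambda(t)\in[0,\lambda_{\max}]$ and divides at most one unit of service rate among the jobs present. Job $j$ leaves when its attained service $a_j(t)$ reaches its size $S^j$. Policies are non-anticipative in the usual sense (compare [21]):

1. Given the past, including the full description of all earlier jobs, arrivals have intensity $\lambda(t)$ and each new job is a fresh copy.
2. Fix all randomness except job $j$. Then the arrival time of $j$ is determined, $a_j(t)$ is a stopping time of its filtration $\mathcal F^j$, and all arrivals and decisions up to time $t$ are $\mathcal F^j_{a_j(t)}$-measurable.

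**Objective.** Let $\lambda_{\max}\ge1$ and let $F:[0,\lambda_{\max}]\to\mathbb R$ be continuous. The fluid benchmark is $F^\star=\sup\{\mathbb EF(X):\mathbb EX\le1\}$, taken over random variables $X\in[0,\lambda_{\max}]$. With $q(t)$ the number of jobs present, define
$$\bar q=\limsup_{T\to\infty}\frac1T\mathbb E\int_0^Tq(t)\,dt,\qquad R=F^\star-\liminf_{T\to\infty}\frac1T\mathbb E\int_0^TF(\lambda(t))\,dt,$$
$$q^\star(\varepsilon)=\inf\{\bar q:R\le\varepsilon\},\qquad Q(\delta)=\inf\{\bar q:\lambda\equiv1-\delta\}.$$
We assume throughout that capacity has a positive shadow price.

**Assumption 1.** There is $\gamma>0$ such that $D(x):=F^\star+\gamma(x-1)-F(x)\ge0$ on $[0,\lambda_{\max}]$.

We describe the regimes through the gap $D$.

**Case 1 (Small market).** $\lambda_{\max}=1$ and $D(x)\le C(1-x)$.

**Case 2 (Concave-like).** $\lambda_{\max}>1$ and $D(x)\le C(x-1)^2$ everywhere. In addition, $D(x)\ge c(x-1)^2$ on at least one of the intervals $[0,1]$ and $[1,\lambda_{\max}]$.

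**Case 3 (Not concave-like).** $D$ has zeros $x_2<1<x_1$. We take $x_1$ to be its largest zero.

Under the hypotheses of [1], the supporting-line lemmas of that paper place its three regimes in these three cases. For example, in a large market, a twice continuously differentiable concave reward with $F'(1)>0>F''(1)$ is in Case 2, and throughput is in Case 3.

## 5 Main Results: Efficiency–Reward Trade-Off

We summarize a job model by asking how few jobs can be left unfinished when a fraction $2^{-m}$ of the work is left undone.

**Lemma 1.** There are cutoffs $0=\tau_0\le\tau_1\le\cdots$ and numbers $0<r_1\le r_2\le\cdots$ such that, for each $m\ge1$, we have $\mathbb E\tau_m=1-2^{-m}$ and $\tau_m$ minimizes $\mathbb E\tau+r_m\mathbb P(\tau<S)$ over all cutoffs.

The proof is in Appendix A. Fix such a sequence and define
$$p_m=\mathbb P(\tau_m<S),\qquad v_m=\mathbb E\tau_m^2,\qquad A_m=4^mp_mv_m,\qquad G_M=\sum_{m=1}^M(1+A_m).$$
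These quantities are finite by (5) below.

### 5.1 Small-Market Control Policies

**Proposition 1.**

(a) For every job model and $\delta\in(0,1/2]$, we have $Q(\delta)\asymp G_{\lfloor\log_2(1/\delta)\rfloor}$, with absolute constants.

(b) In Case 1, $q^\star(\varepsilon)\asymp Q(\varepsilon)$ for every job model and $\varepsilon\le\varepsilon_0$. The constants and $\varepsilon_0>0$ depend only on $F$.

### 5.2 Large-Market Control Policies

**Theorem 1 (Square-root principle).** In Case 2, there are $C_1,C_2,\varepsilon_0>0$, depending only on $F$, such that for every job model and every $\varepsilon\le\varepsilon_0$,
$$C_1\,Q(\sqrt\varepsilon)\le q^\star(\varepsilon)\le C_2\,Q(\sqrt\varepsilon).$$

To see why, consider a queue at load $1-\delta$. It loses only $O(\delta^2)$ to the curvature of $F$, but it loses order $\delta$ to idleness. We fill the idle time with a reserve of deferred work. Deferring the work beyond $\tau_m$ permits an arrival rate of about $1+2^{-m}$, and the resulting reserve holds about $1+A_m$ jobs. Each reserve is backed by another with smaller $m$, which is costlier to refill and is needed less often. Together the reserves hold about $G_M$ jobs, where $2^{-M}\approx\delta$. The static queue already holds that many.

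In Case 3, switching between $x_1$ and $x_2$ costs nothing, so only idleness matters. Let $\theta>0$ solve $x_1h_S(\theta)=1$. It exists and is unique because $h_S$ decreases strictly from $1$ to $0$. For $z\ge0$, define
$$s(z)=\sup\Big\{-\log\mathbb E\big[e^{-\theta(S-\sigma)}\,\big|\,\sigma<S\big]\ :\ \sigma\text{ is a cutoff with }\mathbb P(\sigma<S)\ge e^{-z}\Big\}.$$
This measures the protection against idleness that one job offers when it is selected from about $e^z$ arrivals. The function $s$ is nondecreasing, and $0<s(0)\le s(z)\le\theta e^z$ by Jensen's inequality.

For a positive nondecreasing function $g$, let $\nu_g(\varepsilon)$ be the number of iterations of $z\mapsto z+g(z)$ needed to get from $1$ to at least $\log(1/\varepsilon)$.

**Theorem 2.** In Case 3, suppose $\mathbb ES^\beta<\infty$ for some $\beta>1$. Then
$$q^\star(\varepsilon)\asymp\nu_s(\varepsilon)\qquad\text{as }\varepsilon\to0,$$
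with constants depending on $F$ and the job model. Moreover:

1. For hidden exponential sizes, $q^\star(\varepsilon)=(1+o(1))\log_{x_1}(1/\varepsilon)$.
2. For revealed exponential sizes, $q^\star(\varepsilon)=(1+o(1))\log_{x_1}\log(1/\varepsilon)$.
3. For hidden Pareto sizes, $q^\star(\varepsilon)\asymp\log\log(1/\varepsilon)$.
4. For revealed Pareto sizes, $q^\star(\varepsilon)=\log^*(1/\varepsilon)+O(1)$.

The recursion has a direct meaning. A system that idles with probability $e^{-z}$ can wait for about $e^z$ arrivals before it must replace an extra reserve job. That job lowers the idle probability to about $e^{-z-s(z)}$, so the next reserve job can be chosen more selectively.

Part 1 identifies the leading constant that [1] places between $1/\log\lambda_{\max}$ and $1/\log x_1$. Since $s(z)\le\theta e^z$, no job model covered by the theorem does better than order $\log^*(1/\varepsilon)$.

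## 6 When $F$ Is Concave-Like

We use standard facts about an M/G/1 queue with arrival rate $\lambda$, sizes $\tau$ and $\lambda\mathbb E\tau<1$. An arrival sees mean workload $\lambda\mathbb E\tau^2/(2(1-\lambda\mathbb E\tau))$. A busy period started by work $w$ has mean length $w/(1-\lambda\mathbb E\tau)$. A busy period started by one job contains $1/(1-\lambda\mathbb E\tau)$ jobs on average. The expected sum of a quantity over those jobs is that number times its steady-state mean per job.

### 6.1 Proof of the upper bound in Theorem 1

We first give a scheduling rule for a constant arrival rate. Let $n\ge1$. Put $\tau'_m=\tau_m$ for $m<n$, and let $\tau'_n$ be either $\tau_n$ or $S$. Each job is to be served up to $\tau'_n$. A job has *level* $m$ while its attained service lies in $[\tau'_m,\tau'_{m+1})$. The *level rule* preemptively serves the job of lowest level, breaking ties in favor of the latest arrival.

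**Lemma 2.** Suppose that $\lambda\le2$ and $1-\lambda\mathbb E\tau'_m\ge2^{-m-2}$ for all $m\le n$. Under the level rule, the mean time from a job's arrival until it has received $\tau'_n$ is at most $36(1+G_{n-1})\le36G_n$.

*Proof.* Tag a job whose last level is $m$, so that $\tau'_m<\tau'_{m+1}=\tau'_n$. Until it is done, the server works only on this job, on earlier jobs at levels below $m$, and on later jobs at levels at most $m$.

Levels below $m$ have priority, so their workload is that of an M/G/1 queue with sizes $\tau_m$. Its mean is at most $2^{m+2}v_m$. The tagged job is done by the end of a busy period started by this workload and $\tau'_n$, and fed by sizes $\tau'_{m+1}$. Given the tagged job, the mean time is thus at most $2^{m+3}(2^{m+2}v_m+S)$.

Having last level $m$ implies $\tau_m<S$. By Cauchy–Schwarz,
$$\mathbb E[S;\tau_m<S]=\mathbb E[\tau_m;\tau_m<S]+2^{-m}\le\sqrt{p_mv_m}+2^{-m}.$$
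Level $m$ therefore contributes at most $32A_m+8\sqrt{A_m}+8\le36(1+A_m)$. Sum over $0\le m<n$, noting that $A_0=0$. ∎

Define $\lambda_m$ by $\lambda_m\mathbb E\tau_m=1-2^{-m-2}$. These rates decrease in $m$, and $1<\lambda_m\le1+2^{1-m}$. Let $m_0\ge1$ be the first index with $\lambda_{m_0}\le\lambda_{\max}$, and fix $M\ge m_0$.

**The stack policy.** The policy keeps a stack of batches of unfinished jobs. They are labelled $m_0,m_0+1,\dots,k$ from the bottom, with $k=m_0-1$ when the stack is empty. New jobs are handled in *rounds*.

- Between rounds the arrival rate is $1$. The server works on the top batch, completing its jobs in reverse order of arrival. A finished batch is removed. The server idles only if the stack is empty.
- An arrival between rounds freezes the stack and starts a round of type $m=k+1$.
- A round of type $m\le M$ is a busy period at arrival rate $\lambda_m$ in which each job is served only up to $\tau_m$, by the level rule with $n=m$. At its end, the jobs left unfinished, if any, are pushed as batch $m$.
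- A round of type $M+1$ is a busy period at arrival rate $1-2^{-M}$ in which each job is completed, by the level rule with $n=M$.

Lemma 2 applies to every round. For type $m\le M$, this is because
$$1-\lambda_m\mathbb E\tau_i=2^{-m-2}+\lambda_m(2^{-i}-2^{-m})\ge2^{-i-2}\qquad(i\le m).$$

**Proposition 2.** In Case 2, the stack policy has $\bar q\le91\,G_M$ and $R\le C4^{-M}$, where $C$ depends only on $F$.

*Proof.* **Cycles.** The system regenerates whenever it empties. A round of type $m\le M$ contains $2^{m+2}$ jobs on average and has mean length at most $2^{m+2}$. By Wald's identity, it leaves mean work $2^{m+2}2^{-m}=4$.

Each unit of work on batch $m$ triggers one round of type $m+1$ on average. Hence a cycle contains on average $4^{m-m_0}$ rounds of type $m$, for $m_0\le m\le M+1$. The mean cycle length $T$ is therefore finite, and counting only rounds of type $M+1$ gives
$$T\ge4^{M+1-m_0}\,2^M .$$

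**Regret.** The mean idle time per cycle is $1$, so the average arrival rate is $1-1/T$. The long-run average of $(\lambda-1)^2$ is at most
$$4^{-M}+\frac1T\sum_{m=m_0}^M4^{m-m_0}\,2^{m+2}\,4^{1-m}\le9\cdot4^{-M}.$$
Since $F^\star-F(x)=\gamma(1-x)+D(x)$, we obtain $R\le\gamma/T+C4^{-M}\le C4^{-M}$.

**Time spent in rounds.** Each job arrives in exactly one round. For type $m\le M$, let $b_m$ be the mean per job of $\mathbf 1\{\tau_m<S\}$ times the time from its arrival to the end of the round. The busy-period formulas give
$$b_m\le2^{m+2}\big(p_m2^{m+2}v_m+\sqrt{p_mv_m}\big)\le18(1+A_m).$$
With Lemma 2, the mean time that a job spends in its own round is at most $54G_M$. The average arrival rate is below $1$, so this time contributes at most $54G_M$ to $\bar q$.

**Time spent on the stack.** Number the jobs of a type-$m$ round $1,\dots,N$ in order of arrival, and let $I_i=\mathbf 1\{\tau_m^i<S^i\}$. While job $j$ of the resulting batch is being served, the batch holds $1+\sum_{i<j}I_i$ jobs. Job $j$ is independent of the earlier jobs and of the event $\{j\le N\}$. Hence the batch size, integrated over the service that the batch receives, has mean
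$$\mathbb E\sum_{j\le N}(S^j-\tau_m^j)\Big(1+\sum_{i<j}I_i\Big)=2^{-m}\Big(\mathbb EN+\mathbb E\sum_{i\le N}I_i(N-i)\Big)=4(1+\lambda_mb_m).$$
The last step holds because the expected number of arrivals after job $i$ is $\lambda_m$ times the expected remaining length of the round.

Interruptions of batch $m$ occur at rate $1$ per unit of its service. Their durations are i.i.d. and independent of the batch, with some mean $d_m$. In real time, one round therefore leaves batch $m$ on the stack for mean time $4(1+d_m)$, and the integrated size of the batch has mean $4(1+d_m)(1+\lambda_mb_m)$.

The stack holds at most one batch labelled $m$ at a time. Such batches thus contribute at most $1+\lambda_mb_m\le37(1+A_m)$ to $\bar q$. Summing over $m$ completes the proof. ∎

### 6.2 Proof of the lower bound in Theorem 1

Fix any policy with $\bar q<\infty$, and choose $T_n\to\infty$ with $\mathbb Eq(T_n)\le\bar q+1$. Write $\langle X\rangle$ for the limit of $T_n^{-1}\mathbb E\int_0^{T_n}X(t)\,dt$. We pass to a subsequence along which the countably many averages we need converge. Then
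$$\langle q\rangle\le\bar q,\qquad \gamma(1-\langle\lambda\rangle)+\langle D(\lambda)\rangle\le R.\tag{1}$$

For any $y>0$, the expected work present at time $T_n$ is at most $y(\bar q+1)+\lambda_{\max}T_n\mathbb E(S-y)^+$. It is therefore $o(T_n)$. Hence $\langle\lambda\rangle$ equals the average service rate, and $\langle\lambda\rangle\le1\wedge\bar q$.

**Lemma 3.** Let $0\le\tau\le S$ be any random variable attached to a job. Let $W(t)=\sum_j(\tau^j-a_j(t))^+$, summed over the jobs present. For all $u>0$ and $\ell\ge0$,
$$\big(1-\ell h_\tau(u)\big)\langle e^{-uW}\rangle\le(1-\mathbb E\tau)+(1-\langle\lambda\rangle)+\langle(\lambda-\ell)^+\rangle.\tag{2}$$

*Proof.* Let $b(t)\in[0,1]$ be the rate at which $W$ is being served. Since $\mathbb EW(T_n)=o(T_n)$, we have $\langle b\rangle=\langle\lambda\rangle\mathbb E\tau$. The bounded process $e^{-uW}$ has drift $ue^{-uW}(b-\lambda h_\tau(u))$, whose average must vanish. So the left side of (2) equals
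$$\big\langle e^{-uW}\big(1-b+(\lambda-\ell)h_\tau(u)\big)\big\rangle\le1-\langle\lambda\rangle\mathbb E\tau+\langle(\lambda-\ell)^+\rangle .$$
Finally, $1-xy\le(1-x)+(1-y)$ for $x,y\le1$. ∎

Let $\Delta=\langle(1-\lambda)^+\rangle=1-\langle\lambda\rangle+\langle(\lambda-1)^+\rangle$. Taking $\ell=1$ and using $\mathbb E\tau\le1$ gives
$$u^{-1}\,\mathbb E[e^{-u\tau}-1+u\tau]\;\langle e^{-uW}\rangle\le1-\mathbb E\tau+\Delta.\tag{3}$$

**Proposition 3.** There is an absolute constant $c>0$ such that, if $M\ge1$ and $\Delta\le2^{-M}$, then $\bar q\ge c\,G_M$.

*Proof.* **Step 1: $M\le40\bar q$.** Order jobs by size, breaking ties with the coin. This gives events $B_1\subset B_2\subset\cdots$ and numbers $t_k>0$ such that $\mathbb E[S;B_k]=1-16^{-k}$, with $S\le t_k$ on $B_k$ and $S\ge t_k$ off $B_k$. Put $y_k=\max_{i\le k}2^{k-i}t_i$, so that $y_k\ge t_k$ and $y_{k+1}\ge2y_k$.

For $2\le k\le M/4$, apply (3) with $\tau=S\mathbf 1_{B_k}$ and $u=1/y_{k-1}$. Call the corresponding workload $Y_k$. Choose $i<k$ with $y_{k-1}=2^{k-1-i}t_i$. Since $e^{-x}-1+x\ge e^{-1}(x\wedge x^2)$ for $x\ge0$, the jobs in $B_k\setminus B_i$ give
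$$u^{-1}\mathbb E[e^{-u\tau}-1+u\tau]\ge e^{-1}(16^{-i}-16^{-k})2^{i+1-k}\ge15e^{-1}16^{-k}.$$
The right side of (3) is at most $2\cdot16^{-k}$. Hence $\langle e^{-Y_k/y_{k-1}}\rangle\le2e/15<1/2$, and so $\langle1\wedge(Y_k/y_{k-1})\rangle\ge1/2$.

On the other hand, a job that first appears in $B_i$ has size at most $y_i$, and it enters $Y_k$ only for $k\ge i$. Its contribution to $\sum_k1\wedge(Y_k/y_{k-1})$ is at most $1+\sum_{k>i}2^{i+1-k}=3$. Thus $3\bar q\ge(\lfloor M/4\rfloor-1)/2$. Together with $\bar q\ge\langle\lambda\rangle\ge1/2$, this proves Step 1.

**Step 2: properties of the cutoffs.** In Lemma 1, compare $\tau_m$ with $S$, and with $\tau_m\wedge\sigma$ for any stopping time $\sigma$. This gives
$$r_mp_m\le2^{-m},\qquad \mathbb E(\tau_m-\sigma)^+\le r_m\,\mathbb P(\sigma<S=\tau_m).\tag{4}$$
In particular $\mathbb E(\tau_m-a)^+\le r_m\mathbb P(\tau_m>a)$ for every $a\ge0$. Integrating against $da$ and against $a\,da$ yields
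$$v_m\le2r_m,\qquad\mathbb E\tau_m^3\le3r_mv_m.\tag{5}$$

Let $X_i(t)=\sum_j\big(\tau_i^j-(a_j(t)\vee\tau^j_{i-1})\big)^+$, summed over the jobs present. By non-anticipation, (4) applies to job $j$ with $\sigma=a_j(t)\vee\tau_{i-1}^j$. The events $\{a_j(t)<S^j,\ \tau^j_{i-1}<S^j=\tau^j_i\}$ are disjoint in $i$. Summing over $i$ and over the jobs that have arrived,
$$\sum_{i=1}^M\frac{\langle X_i\rangle}{r_i}\le\bar q.\tag{6}$$

**Step 3: one scale.** For $m\le M$, the workload of $\tau=\tau_m$ is $W_m=\sum_{i\le m}X_i$. Suppose that $2^mv_m\ge48r_m$, and put $u=24\cdot2^{-m}/v_m$, so that $ur_m\le1/2$. By (5) and the bound $e^{-x}-1+x\ge x^2/2-x^3/6$,
$$u^{-1}\mathbb E[e^{-u\tau_m}-1+u\tau_m]\ge\tfrac12uv_m(1-ur_m)\ge6\cdot2^{-m}.$$
Then (3) gives $\langle e^{-uW_m}\rangle\le1/3$, and Jensen's inequality gives $u\langle W_m\rangle\ge1$. Whether or not the supposition holds, it follows that
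$$\frac{2^mv_m}{r_m}\le48+\frac{24\langle W_m\rangle}{r_m}.\tag{7}$$

**Step 4: summing the scales.** Group the indices $1,\dots,M$ according to the interval $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contains $r_m$. Let $I$ consist of the last index of each group. Because $2^mv_m$ at least doubles at each step, the sum of $2^mv_m/r_m$ over a group is at most four times its last term. Also $\sum_{m\in I,\,m\ge i}1/r_m\le3/r_i$. By (4), (7) and (6),
$$\sum_{m=1}^MA_m\le\sum_{m=1}^M\frac{2^mv_m}{r_m}\le192M+96\sum_{m\in I}\frac{\langle W_m\rangle}{r_m}\le192M+288\,\bar q .$$
Step 1 now completes the proof. ∎

### 6.3 Completing the proofs of Proposition 1 and Theorem 1

Let $M\ge1$ and $2^{-M-1}\le\delta\le2^{-M}$. Proposition 3, Lemma 2 with $n=M+1$, and Little's law give
$$cG_M\le Q(\delta)\le36(1+G_M).$$
This proves Proposition 1(a). At $\delta=2^{-M-1}$, Proposition 3 also gives $cG_{M+1}\le Q(\delta)$. Hence $G_{M+1}\le CG_M$ with an absolute constant, and changing $\delta$ by a constant factor changes $Q(\delta)$ by at most a constant factor.

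In Case 1, $R\le\varepsilon$ and (1) give $\Delta=1-\langle\lambda\rangle\le\varepsilon/\gamma$. Conversely, the constant rate $1-c\varepsilon$ has regret at most $\varepsilon$ for a small $c>0$. With Proposition 3, this proves Proposition 1(b).

In Case 2, $R\le\varepsilon$ implies $1-\langle\lambda\rangle\le\varepsilon/\gamma$. By (1) and Cauchy–Schwarz, it also implies that $\langle(1-\lambda)^+\rangle$ or $\langle(\lambda-1)^+\rangle$ is at most $C\sqrt\varepsilon$. Either way $\Delta\le C\sqrt\varepsilon$, and Proposition 3 gives the lower bound of Theorem 1. Proposition 2, with the least $M\ge m_0$ such that $C4^{-M}\le\varepsilon$, gives the upper bound. ∎

## 7 When $F$ Is Not Concave-Like

In this section $\varepsilon$ is small, and constants may depend on everything except $\varepsilon$.

### 7.1 Proof of the upper bound in Theorem 2

**Proposition 4.** In Case 3, for every job model and every $\rho\in(0,1)$, we have $q^\star(\varepsilon)\le\nu_{\rho^3s}(\varepsilon)+O(1)$.

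*Proof.* **Parameters.** Choose $\theta_0\in(\rho\theta,\theta)$ and $c_0\in(1/\theta_0,\,1/(\rho\theta))$. Put $\mu_0=1/h_S(\theta_0)$, which lies in $(1,x_1)$. Given $z_0$, define
$$z_k=z_{k-1}+\rho^2s(\rho z_{k-1}),\qquad\kappa_k=e^{-(1-\rho)z_{k-1}/2}.$$
The increments of $z_k$ are at least $\rho^2s(0)$. We can therefore fix $z_0\ge1/\rho$ so large that
$$\sum_{k\ge1}\kappa_k\le(x_1-\mu_0)\wedge\Big(\frac1{\rho\theta}-c_0\Big).\tag{8}$$
Let $n$ be the first index with $z_n\ge\log(e\gamma/\varepsilon)$. The sequence $\rho z_k$ follows the map $z\mapsto z+\rho^3s(z)$, so $n\le\nu_{\rho^3s}(\varepsilon)$ for small $\varepsilon$.

By the definition of $s$, there are cutoffs $\sigma_k$ with
$$\mathbb P(\sigma_k<S)\ge e^{-\rho z_{k-1}},\qquad \mathbb Ee^{-\theta X_k}\le e^{-\rho s(\rho z_{k-1})},$$
where $X_k$ has the law of $S-\sigma_k$ given $\sigma_k<S$. Put $\mu_k=\kappa_k\mathbb P(\sigma_k<S)$. Then $e^{-z_{k-1}}/\mu_k\le\kappa_k$.

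**The ladder policy.** The system has a FCFS buffer for $B$ jobs, with $B$ chosen below, and $n$ slots that hold one job each. Time is divided into *main time*, with arrival rate $x_1$, and *pauses*, with arrival rate $x_2$.

A pause serves one designated job while everything else is frozen. Jobs that arrive during the pause preempt it and are completed in preemptive LCFS order. To *clear* a job is to complete it in a pause.

Arrivals in main time are split at random into streams, which (8) permits.

- Stream $0$ has rate $\mu_0$ and joins the buffer. A job that finds the buffer full is cleared.
- Stream $k\in\{1,\dots,n\}$ has rate $\kappa_k$. Each of its jobs is served up to $\sigma_k$ in a pause. If unfinished, it takes slot $k$, and any previous occupant is cleared.
- All other arrivals are cleared.

In main time the server works on the buffer if it is nonempty, and otherwise on the lowest occupied slot.

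At any time, at most $B+n+1$ jobs are present besides those that arrived during the current pause. Jobs of the latter kind arrive at rate at most $x_2$ and stay for mean time $1/(1-x_2)$. Thus
$$\bar q\le n+B+1+\frac{x_2}{1-x_2}.$$
It remains to bound the idle time, with $B$ independent of $\varepsilon$.

**Idle time.** On the main-time clock, slot $k$ is refilled at Poisson rate $\mu_k$ with i.i.d. amounts of work distributed as $X_k$, independently across slots. For $\omega>0$, let
$$V_k(\omega)=\int_0^\infty e^{-\omega t}\,\mathbb P(\text{the buffer and slots }1,\dots,k\text{ are empty at main time }t)\,dt .$$
We claim that, with $c_k=c_0+\kappa_1+\dots+\kappa_k\le1/(\rho\theta)$,
$$V_k(\omega)\le c_k+e^{-z_k}/\omega\qquad\text{for all }\omega>0.\tag{9}$$

For $k=0$, let $H$ be a busy period of the buffer, so that $1/V_0(\omega)=\omega+\mu_0\mathbb E[1-e^{-\omega H}]$. With an unlimited buffer, the branching equation $1-p=\mathbb Ee^{-\mu_0pS}$ shows that $H=\infty$ with probability $p=\theta_0/\mu_0$. Put $t_0=c_0e^{z_0}$. Since $\theta_0>1/c_0$, we can fix $B$ so that $\mu_0\mathbb P(H\ge t_0)\ge1/c_0$. The inequality $1-e^{-x}\ge x/(1+x)$ then gives $V_0(\omega)\le c_0+c_0/(\omega t_0)$, which is (9).

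For the induction step, let $t(l)$ be the main time at which the buffer and slots $1,\dots,k-1$ have been jointly empty for a total time $l$. This subsystem regenerates while empty and is unaffected by slot $k$. So $t(\cdot)$ has stationary independent increments and is independent of stream $k$. Since $V_{k-1}(\omega)=\int_0^\infty\mathbb Ee^{-\omega t(l)}\,dl$, we have
$$\mathbb Ee^{-\omega t(l)}=e^{-l/V_{k-1}(\omega)}.$$

Let $X$ be the work brought by the last refill of slot $k$ before $t(l)$, or an independent copy of $X_k$ if there was no refill. It is independent of the refill times and of $t(\cdot)$. Slot $k$ is empty at $t(l)$ exactly when no refill occurs between $t((l-X)^+)$ and $t(l)$. Therefore
$$V_k(\omega)=\mathbb E\int_0^\infty\exp\Big(-\frac{(l-X_k)^+}{V_{k-1}(\omega)}-\frac{l\wedge X_k}{V_{k-1}(\omega+\mu_k)}\Big)dl=(1-\zeta)V_{k-1}(\omega+\mu_k)+\zeta V_{k-1}(\omega),$$
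where $\zeta=\mathbb E\exp(-X_k/V_{k-1}(\omega+\mu_k))$.

By the induction hypothesis, $V_{k-1}(\omega+\mu_k)\le c_{k-1}+e^{-z_{k-1}}/\mu_k\le c_k\le1/(\rho\theta)$. Hence
$$\zeta\le\mathbb Ee^{-\rho\theta X_k}\le(\mathbb Ee^{-\theta X_k})^\rho\le e^{-(z_k-z_{k-1})},$$
and (9) follows.

The server never idles in a pause. The expected idle time up to real time $T$ is therefore at most $eV_n(1/T)\le ec_n+T\varepsilon/\gamma$. The expected work that has arrived by time $T$ is at least the expected busy time, so the long-run arrival rate is at least $1-\varepsilon/\gamma$. Since $D(x_1)=D(x_2)=0$, we get $R\le\varepsilon$. ∎

### 7.2 Proof of the lower bound in Theorem 2

Define the *protection* of an unfinished job with attained service $a$ by
$$\psi(a)=-\log\mathbb E\big[e^{-\theta(S-a)}\,\big|\,\mathcal F_a\big]\ge0,$$
using the right-continuous version of the martingale $\mathbb E[e^{-\theta S}\mid\mathcal F_a]$. For $y>0$, define the cutoff $\sigma(y)=S\wedge\inf\{a<S:\psi(a)>y\}$.

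**Proposition 5.** In Case 3, let $g$ be positive and nondecreasing, with $\mathbb E[S-\sigma(g(z))]\le e^{-z}$ for all $z\ge1$. Then $q^\star(\varepsilon)\ge\nu_{\rho g}(\varepsilon)-O(1)$ for every $\rho>1$.

*Proof.* Fix $1<\rho_1<\rho_2<\rho$ and a policy with $R\le\varepsilon$ and $\bar q<\infty$. We use the averages of Section 6.2.

**A transform bound.** Choose $\ell>x_1$ with $\ell h_S(\rho_1\theta)<1$. The gap $D$ is bounded away from zero at rates of at least $\ell$, so (1) gives $1-\langle\lambda\rangle+\langle(\lambda-\ell)^+\rangle\le C\varepsilon$. Let $W_y$ be the workload of $\tau=\sigma(y)$. Apply Lemma 3 with $u=\rho_1\theta$, noting that $h_\tau\le h_S$. With Jensen's inequality,
$$\langle e^{-\theta W_y}\rangle\le C\big(\mathbb E[S-\sigma(y)]+\varepsilon\big)^{1/\rho_1}.\tag{10}$$

Let $Z_y(t)$ be the sum of the protections of those jobs present whose protection is at most $y$. Let $I_j$ indicate that job $j$ has arrived by time $t$ and $a_j(t)<\sigma^j(y)$. Then
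$$\mathbb Ee^{-\theta W_y(t)}\ge\mathbb E\prod_je^{-\theta(S^j-a_j(t))I_j}=\mathbb E\prod_je^{-\psi^j(a_j(t))I_j}\ge\mathbb Ee^{-Z_y(t)}.\tag{11}$$
For the equality, replace one factor at a time. Given all randomness except job $j$, the other factors and $I_j$ are $\mathcal F^j_{a_j(t)}$-measurable, so optional sampling applies to the $j$th factor. Almost surely only finitely many factors differ from $1$, and bounded convergence completes the argument.

**Counting jobs.** Call an integer $k$ with $1\le k\le\rho_2^{-1}\log(1/\varepsilon)$ *bad* at time $t$ if $Z_{g(\rho_2k)}(t)\le k$. By (10), (11) and Markov's inequality,
$$\langle\mathbf 1\{k\text{ is bad}\}\rangle\le Ce^{-(\rho_2/\rho_1-1)k}.$$
Let $J(t)$ be the largest bad integer, or $0$ if there is none. Then $\langle J\rangle\le C$.

Fix $t$, and fix $k_0\ge1$ such that $\rho_2(w+1)\le\rho w$ for all $w\ge k_0$. Put $w_0=J+k_0$ and $w_{i+1}=w_i+g(\rho w_i)$. Suppose that at least $i$ jobs are present and that the $i$ smallest protections sum to at most $w_i$. This is true for $i=0$.

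If $\rho w_i<\log(1/\varepsilon)$, then $k=\lceil w_i\rceil$ lies in the range above and exceeds $J$, so it is not bad. Hence
$$Z_{g(\rho w_i)}\ge Z_{g(\rho_2k)}>w_i .$$
More than $i$ jobs must then have protection at most $g(\rho w_i)$, and the supposition holds for $i+1$.

Thus $q(t)$ is at least the number of iterations of $z\mapsto z+\rho g(z)$ needed to get from $\rho(J+k_0)$ to $\log(1/\varepsilon)$. This map is increasing and its steps are at least $g(1)$. It follows that $q(t)\ge\nu_{\rho g}(\varepsilon)-C(1+J(t))$. Averaging proves the claim. ∎

### 7.3 Completing the proof of Theorem 2

By right-continuity, $\psi(\sigma(y))\ge y$ on $\{\sigma(y)<S\}$. If $y>s(z)$, the definition of $s$ therefore forces $\mathbb P(\sigma(y)<S)<e^{-z}$. Hölder's inequality then gives
$$\mathbb E[S-\sigma(y)]\le(\mathbb ES^\beta)^{1/\beta}e^{-z(1-1/\beta)}.$$
So Proposition 5 applies with $g(z)=2s(Kz)$, for a large integer $K$, and $\rho=2$.

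In the variable $z'=Kz$, the map $z\mapsto z+2g(z)$ becomes $z'\mapsto z'+4Ks(z')$. Since $s$ is nondecreasing, one such step goes no further than $4K$ steps of $z'\mapsto z'+s(z')$. Hence $\nu_s\le4K\nu_{2g}+O(1)$. In the same way, $\nu_{s/2}\le2\nu_s$. As $\nu_s(\varepsilon)\to\infty$, Propositions 4 and 5 give $q^\star\asymp\nu_s$.

For exponential sizes, $h_S(u)=1/(1+u)$ and so $\theta=x_1-1$. For revealed sizes, $\sigma(y)=S\mathbf 1\{\theta S\le y\}$. We now treat the four special cases.

1. *Hidden exponential.* Both $s$ and $\psi$ equal the constant $\log(1+\theta)=\log x_1$, which is also a valid $g$. Let $\rho\to1$ in both propositions.

2. *Revealed exponential.* The cutoff $S\mathbf 1\{S\le z\}$ gives $s(z)\ge\theta z$. Since $\mathbb E[S;S>y]=(1+y)e^{-y}$, there is a valid $g$ with $g(z)\sim\theta z$. The two propositions give bounds asymptotic to $\log\log(1/\varepsilon)$ divided by $\log(1+\rho^3\theta)$ and by $\log(1+\rho\theta)$, respectively. Let $\rho\to1$.

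3. *Hidden Pareto.* Every cutoff has the form $S\wedge Y$, with $Y$ a function of the coin. Uniformly in $y\ge0$,
$$\mathbb E[e^{-\theta(S-y)};S>y]\asymp\mathbb P(S>y)^{1+1/\alpha}.$$
Constant $Y$ gives $s(z)\ge z/\alpha-C$, and Jensen's inequality over $Y$ gives $s(z)\le z/\alpha+C$. So $\nu_s\asymp\log\log(1/\varepsilon)$.

4. *Revealed Pareto.* Here $s(z)\ge\theta x_\alpha e^{z/\alpha}$, and $g(z)=\theta x_\alpha e^{z/(\alpha-1)}$ is valid. For any $b,c>0$ and large $z$, the map $z\mapsto z+ce^{bz}$ lies between $(2/b)e^{bz/2}$ and $e^{2bz}/(2b)$. Both are linear rescalings of $z\mapsto e^z$, so the iteration count is $\log^*(1/\varepsilon)+O(1)$. ∎

## 8 Discussion

### 8.1 Heavy Tails Can Help

The simulations in [1] use Pareto service times with $\alpha=2.5$ and $\alpha=2.1$ as a test of robustness. With preemptive scheduling and a concave-like reward, Theorem 1 gives optimal queue lengths of order $\varepsilon^{-1/6}$ and $\varepsilon^{-1/22}$ for these laws, even with hidden sizes. Both are far below the order $\varepsilon^{-1/2}$ of exponential service, because a heavy tail supplies the long jobs in which a reserve is cheap to keep.

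The value of information depends on the reward. Revealing Pareto sizes changes only a constant factor in Case 2, whereas in Case 3 it replaces $\log\log$ by $\log^*$.

### 8.2 Dynamic Pricing in Large Systems

Multiply all rates by $n$ and charge a unit holding cost, so that the loss against the fluid bound is $nR+\bar q$. In Case 2, hidden exponential sizes give the optimal loss of order $n^{1/3}$ familiar from [1, 4]. Minimizing $n\varepsilon+Q(\sqrt\varepsilon)$ shows that the optimal loss has order

- $n^{1/3}(\log n)^{-2/3}$ for revealed exponential sizes;
- $n^{(\alpha-2)/(3\alpha-4)}$ for Pareto sizes with $\alpha>2$;
- $\log n$ for Pareto sizes with $1<\alpha<2$.

## 9 Conclusion

We determined the order of the efficiency–reward trade-off for a preemptive single-server queue in the three regimes of [1], for general sizes and information. In the regime that is not concave-like, we assumed a finite moment of order above one. With a concave-like reward, arrival control is worth a square root in the heavy-traffic parameter, uniformly over job models. When the fluid optimum mixes two rates, the two controls reinforce each other, and the queue can grow as slowly as $\log^*(1/\varepsilon)$.

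Our policies rely on free preemption and make a few jobs wait a long time. The trade-off under preemption costs or constraints on individual delay remains open, as does the sharp constant in Theorem 1 for general job models.

## References

[1] T. Qu and S. M. Varma. Efficiency–reward trade-off in queues with dynamic arrivals. arXiv:2602.00351, 2026.

[2] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Trans. Inform. Theory* 48(5), 2002.

[3] M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Trans. Inform. Theory* 53(9), 2007.

[4] J. Kim and R. S. Randhawa. The value of dynamic pricing in large queueing systems. *Operations Research* 66(2), 2018.

[5] S. R. Balseiro, W. Ma and W. Zhang. Dynamic pricing for reusable resources: The power of two prices. *Operations Research*, 2025.

[6] L. L. H. Andrew, M. Lin and A. Wierman. Optimality, fairness, and robustness in speed scaling designs. *ACM SIGMETRICS*, 2010.

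[7] A. N. Elmachtoub, Y. Kanoria and J. Y. Tan. Joint service depth and priority design in queueing systems. arXiv:2610.33334, 2026.

[8] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research* 16(3), 1968.

[9] Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. *WiOpt*, 2021.

[10] N. Bansal. On the average sojourn time under M/M/1/SRPT. *Operations Research Letters* 33(2), 2005.

[11] N. Bansal and D. Gamarnik. Handling load with less stress. *Queueing Systems* 54, 2006.

[12] M. Lin, A. Wierman and B. Zwart. Heavy-traffic analysis of mean response time under shortest remaining processing time. *Performance Evaluation* 68(10), 2011.

[13] B. Kamphorst and B. Zwart. Heavy-traffic analysis of sojourn time under the foreground–background scheduling policy. *Stochastic Systems* 10(1), 2020.

[14] A. Wierman, M. Harchol-Balter and T. Osogami. Nearly insensitive bounds on SMART scheduling. *ACM SIGMETRICS*, 2005.

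[15] C. Liu, T. Lykouris, J. Shen and A. Wierman. Sparse predict and demote: Optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.

[16] Z. Scully, I. Grosof and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *Proc. ACM Meas. Anal. Comput. Syst.* 4(3), 2020.

[17] L. Kleinrock and R. R. Muntz. Processor sharing queueing models of mixed scheduling disciplines for time shared systems. *J. ACM* 19(3), 1972.

[18] Z. Scully, M. Harchol-Balter and A. Scheller-Wolf. Simple near-optimal scheduling for the M/G/1. *Proc. ACM Meas. Anal. Comput. Syst.* 4(1), 2020.

[19] D. Hurtado-Lange and S. T. Maguluri. Transform methods for heavy-traffic analysis. *Stochastic Systems* 10(4), 2020.

[20] S. Meyn. Dynamic safety-stocks for asymptotic optimality in stochastic networks. *Queueing Systems* 50, 2005.

[21] A. Mandelbaum. Continuous multi-armed bandits and multiparameter processes. *Annals of Probability* 15(4), 1987.

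## Appendix A: Proof of Lemma 1

For $r>0$ and a cutoff $\tau$, let $\Phi_r(\tau)=\mathbb E[\tau+r\mathbf 1\{\tau<S\}]$. The integrand is lower semicontinuous in $\tau$, and
$$\Phi_r(\tau\vee\sigma)+\Phi_r(\tau\wedge\sigma)=\Phi_r(\tau)+\Phi_r(\sigma).$$

**Existence.** Take cutoffs $\tau^{(i)}$ whose cost is within $2^{-i}$ of the infimum. By the identity, the excess cost of a maximum is at most the sum of the excess costs. By Fatou's lemma, $\sup_{i\ge n}\tau^{(i)}$ has excess cost at most $2^{1-n}$. Its decreasing limit $\sigma_r$ is a cutoff because the filtration is right-continuous, and it is a minimizer by Fatou's lemma again.

**Monotonicity.** Let $r<r'$. Compare $\sigma_r$ with $\sigma_r\wedge\sigma_{r'}$, and $\sigma_{r'}$ with $\sigma_r\vee\sigma_{r'}$. This gives
$$r'\,\mathbb P(\sigma_{r'}<S=\sigma_r)\le\mathbb E(\sigma_r-\sigma_{r'})^+\le r\,\mathbb P(\sigma_{r'}<S=\sigma_r).$$
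All three terms must vanish, so $\sigma_r\le\sigma_{r'}$ almost surely. The one-sided limits $\sigma_{r-}$ and $\sigma_{r+}$ along the rationals also minimize $\Phi_r$, by Fatou's lemma and the continuity of the minimum cost in $r$.

**Choice of $\tau_m$.** Comparison with $0$ and $S$ gives $\mathbb E\sigma_r\le r$ and $\mathbb P(\sigma_r<S)\le1/r$. Thus $\mathbb E\sigma_r$ increases from $0$ to $1$. The number $r_m=\inf\{r:\mathbb E\sigma_r\ge1-2^{-m}\}$ is therefore positive and finite, and
$$\mathbb E\sigma_{r_m-}\le1-2^{-m}\le\mathbb E\sigma_{r_m+}.$$
Let $\tau_m$ equal $\sigma_{r_m+}$ if $U\le u_m$ and $\sigma_{r_m-}$ otherwise, with $u_m$ chosen so that $\mathbb E\tau_m=1-2^{-m}$. The costs of this cutoff and of the opposite choice add up to twice the minimum, so $\tau_m$ is a minimizer.

If $r_m<r_{m+1}$, then $\tau_m\le\tau_{m+1}$ by monotonicity. If $r_m=r_{m+1}$, the same holds because $u_m<u_{m+1}$. ∎

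## Appendix B: The Entries of Table 1

The last column is Theorem 2. For the other columns it suffices to compute $Q$. Hidden exponential sizes give $Q(\delta)=(1-\delta)/\delta$.

For revealed sizes with a continuous law, $\tau_m=S\mathbf 1\{S\le r_m\}$, where $\mathbb E[S;S>r_m]=2^{-m}$.

For exponential sizes, $r_m\asymp m$, $p_m\asymp2^{-m}/m$ and $v_m\asymp1$. Hence $G_M\asymp2^M/M$.

For Pareto sizes, $r_m\asymp2^{m/(\alpha-1)}$ and $p_m\asymp2^{-m}/r_m$. If $\alpha>2$, then $v_m\asymp1$ and $G_M\asymp2^{M(\alpha-2)/(\alpha-1)}$. If $\alpha<2$, then $v_m\asymp r_m^{2-\alpha}$ and $G_M\asymp M$.

Finally, hiding sizes cannot decrease $Q$. The proof of Lemma 2 uses only that the cutoffs are nested, with means $1-2^{-m}$ and finite second moments. For hidden Pareto sizes, apply it to the cutoffs $S\wedge t_m$, where $\mathbb E(S-t_m)^+=2^{-m}$. These have the same orders of $p_m$ and $v_m$ as above, so $Q$ has the same order as for revealed sizes.
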